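# On the Price of Ignoring Silence in Semantics-Aware Remote Estimation of Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports a finite Markov source over an i.i.d. erasure channel with acknowledgments, and errors are penalized by type and duration. Luo and Pappas optimized the sensor for a maximum a posteriori (MAP) receiver that uses only the last packet and its age, and thus ignores the information in silence. We compare this receiver with all jointly designed sensor–receiver pairs. We assume at least three states, shared randomness, and positive first-slot penalties within a ratio $\kappa$.

The receiver can be arbitrarily suboptimal, but inserting one-slot changes of its estimate repairs it. With $\alpha>2$ times the transmissions, it then comes within a factor $2\kappa(\alpha-1)/(\alpha-2)$ of the optimal cost, for every source and every penalty growth. No $\alpha<2$ gives a finite factor. Under the growth condition of Luo and Pappas, we construct such a receiver by a forward recursion, with a larger cost factor that also depends on the channel and the growth. A variant that decodes silence needs only $1+\epsilon$ times the transmissions. Without a bound on $\kappa$, constant-factor approximation is NP-hard. For instantaneous metric distortion, a receiver that only simulates the source is within a factor two in both frequency and cost.

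**Index Terms:** Age and semantics of information, implicit information, joint sensor–estimator design, approximation algorithms.

## I. Introduction

Networked control systems must keep a remote estimate useful while transmitting rarely. In semantics-aware estimation, the harm of an error depends on which error it is and on how long it lasts. Luo and Pappas [1] assign these semantics to the sensor and let the receiver predict the source from the age of its last packet. They characterize the best sensor for that receiver.

This leaves open whether the division of labor is sound. The estimator in [1, Eq. (3)] is defined as the MAP rule, but it is evaluated in [1, Eq. (5)] by propagating the last packet through the transition matrix. The two generally differ when transmissions depend on the source, because silence is then informative. The results of [1] therefore concern an *open-loop* MAP receiver. That receiver also takes no account of the penalties.

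We bound what these two omissions cost, relative to every causal sensor–receiver pair. The contributions are as follows.

(1) We show that the open-loop MAP receiver needs only one modification. It should occasionally change its estimate for one slot, which we call a *reset*. If there are at least three states and the first-slot penalties are within a fixed ratio, the modified receiver is constant-factor optimal given $\alpha>2$ times the budget. The threshold two is exact, and the resets cannot be omitted.

(2) For instantaneous metric distortion, we show that a receiver needs neither the age nor the metric to be within a factor two. It can simulate the source, using randomness shared with the sensor.

(3) Under the assumptions of (1) and the growth condition of [1], we construct constant-factor designs explicitly. They use $2+\epsilon$ times the budget when silence is ignored and $1+\epsilon$ times the budget when it is decoded. Unless P = NP, no efficient method has constant guarantees for unrestricted first-slot penalties.

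Section II discusses earlier work, and Section III states the model. Section IV gives the structural results and Section V the algorithm. Section VI concludes.

## II. Related Work

Error persistence is measured by the age of incorrect information [2] and by its context-aware nonlinear refinement [3], which is the cost used here and in [1]. Age-dependent estimators have also been studied in pull-based systems [4], [5]. There the receiver chooses the sampling times, so silence carries no information.

Joint optimality is known for sources with suitable symmetry and unimodality [6], [7]. For general finite sources there is a dynamic program over beliefs [8]. Talli et al. [9] study implicit information, show that the joint problem has many local optima, and solve the case of error-free estimation. Planchon et al. [10] treat imperfect feedback. To our knowledge, no earlier work gives a constant-factor guarantee against all receivers for the cost of [1] and arbitrary sources.

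Two ideas are borrowed. Our algorithm takes a corrective action once accumulated costs equal its price, as in rent-or-buy algorithms [11] and online joint replenishment [12]. The factor two in distortion for an independent sample goes back to Cover and Hart [13]. Here it must also hold for the transmissions.

## III. System Model and Problem Formulation

### A. System Model

The source $\{X_t\}$ is an irreducible, possibly periodic, Markov chain on $\mathbb X=\{1,\dots,n\}$, where $n\ge3$. Its transition matrix is $M$ and its stationary law is $\mu$. Both ends know $X_0$, and we count slot $0$ as a delivery.

The sensor chooses $U_t\in\{0,1\}$. The channel states $H_t$ are i.i.d. and independent of the source, with $\Pr[H_t=1]=p_s>0$ and $p_f=1-p_s$. If $U_tH_t=1$, a *delivery* occurs and $Y_t=X_t$. Otherwise $Y_t=\mathcal E$.

A *scheme* $\pi$ specifies $U_t$ as a function of $(X_{0:t},Y_{1:t-1},\xi)$ and the estimate $\hat X_t\in\mathbb X$ as a function of $(X_0,Y_{1:t},\xi)$. The shared seed $\xi$ is independent of the source and the channel.

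Let $Z_t$ be the last delivered state and $\Theta_t$ its age. The open-loop MAP estimate is $m(Z_t,\Theta_t)$, where
$$m(z,\theta)\in\arg\max_x M^\theta_{z,x}$$
and ties are broken by any fixed rule.

### B. Performance Measure

If $X_t\ne\hat X_t$, the holding time $\Delta_t$ is the number of consecutive slots, ending at $t$, in which the source–estimate pair has had its current value. The cost is then $c_t=\rho_{X_t,\hat X_t}(\Delta_t)$, where each $\rho_{i,j}$ is non-decreasing. A correct estimate costs zero. Define
$$\underline\rho=\min_{i\ne j}\rho_{i,j}(1),\qquad \bar\rho=\max_{i\ne j}\rho_{i,j}(1),\qquad \kappa=\bar\rho/\underline\rho .$$
We assume $\underline\rho>0$. Only first-slot penalties enter $\kappa$, so different errors may escalate at unrelated rates.

The average cost and the transmission frequency are
$$\mathcal J(\pi)=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E c_t,\qquad F(\pi)=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E U_t .$$
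Over any horizon, the expected number of deliveries is $p_s$ times the expected number of transmissions.

### C. Problem Formulation

The joint design problem is
$$\mathcal J^*(F_0)=\inf\{\mathcal J(\pi):F(\pi)\le F_0\}.$$
Let $\mathcal J_{\rm map}(F_0)$ be the same infimum with $\hat X_t=m(Z_t,\Theta_t)$. This is the problem studied in [1].

**Definition 1.** A *reset receiver* outputs $X_t$ at each delivery and then selects, from its own information, a set $\mathcal R$ of positive ages. Until the next delivery, it outputs $m(Z_t,\Theta_t)$ at ages outside $\mathcal R$. At an age in $\mathcal R$, it outputs a symbol from $\{1,2,3\}$ that differs from its outputs at both adjacent ages. Let $\mathcal J_{\rm reset}(F_0)$ be the optimal cost with such a receiver.

Every set $\mathcal R$ can be realized: at each reset, avoid the previous output and the next open-loop MAP estimate. A reset costs at most $\bar\rho$, and no error run continues into or out of it. Resets exploit the fact that the holding time restarts when the estimate changes. The benchmark $\mathcal J^*$ may exploit this too.

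## IV. Structural Results

Our upper bounds run an arbitrary *reference* scheme alongside the scheme being built. They use the following observation.

**Lemma 1.** Let $S$ be a stopping time. Condition on the reference's seed and on everything up to $S$, and call this information $\mathcal H$. Index later slots by their age $t=1,2,\dots$, and put $m_t=m(X_S,t)$. Let $\tau$ be the age of the reference's next delivery. Then there are a fixed sequence $(\gamma_t)$ and fixed functions $(f_t)$ such that the reference outputs $\gamma_t$ for $t<\tau$ and takes the action $f_t(X_{1:t})$ for $t\le\tau$. Moreover,
$$\gamma_t\ne m_t\quad\Longrightarrow\quad \Pr[X_t=\gamma_t]\le\tfrac12. \tag{1}$$

*Proof.* All channel outputs before $\tau$ equal $\mathcal E$, which determines $\gamma_t$ and $f_t$. By the strong Markov property, $X_t$ has law $M^t_{X_S,\cdot}$. Under this law, $m_t$ is at least as likely as $\gamma_t$. ∎

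### A. Near-Optimality of the Open-Loop MAP Estimate

**Theorem 1.** Fix any scheme and any $\alpha>2$. In each case below there is a scheme, with actions $U'_t$ and costs $c'_t$, such that for every $N$
$$\sum_{t\le N}\mathbb EU'_t\le\alpha\sum_{t\le N}\mathbb EU_t,\qquad \mathbb Ec'_N\le\beta\,\mathbb Ec_N .$$

i. For arbitrary penalties, the scheme has a reset receiver and $\beta=2\kappa\frac{\alpha-1}{\alpha-2}$. In particular,
$$\mathcal J_{\rm reset}(\alpha F_0)\le2\kappa\,\frac{\alpha-1}{\alpha-2}\,\mathcal J^*(F_0).$$

ii. If $\rho_{i,j}(\delta)=d(i,j)$ for a metric $d$, then $\beta=\frac{\alpha}{\alpha-2}$ and no resets are needed. The receiver outputs a minimizer over $a$ of $\sum_xM^{\Theta_t}_{Z_t,x}d(x,a)$. For Hamming distortion this is the receiver of [1].

*Proof.* Suppose for now that at each delivery of the new scheme, both ends learn the reference's history $\mathcal H$. Apply Lemma 1 at that time. Put $s=1-1/\alpha>1/2$ and
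$$\theta=\min\{t\ge1:\Pr[\tau>t]\le s\},$$
with $\theta=\infty$ if there is no such age. The new sensor copies the reference at ages below $\theta$ and always transmits from age $\theta$ on. Let $\tau'\le\tau$ be the age of its next delivery, which starts a new cycle.

*Transmissions.* For every $k$,
$$\Pr[\tau'\le k]\le\alpha\Pr[\tau'=\tau\le k].$$
Indeed, the two events coincide if $k<\theta$. If $k\ge\theta$, the second contains $\{\tau\le\theta\}$, which has probability at least $1/\alpha$. Take $k=N-S$ and sum over cycles. This bounds the expected deliveries, and hence the expected transmissions.

*The conditional law.* The event $\{\tau'>t\}$ is the intersection of $A=\{\tau>\min(t,\theta-1)\}$ with the event that $H_j=0$ for all $\theta\le j\le t$. The latter event is independent of $A$ and the source jointly. Since $\Pr[A]>s$, whenever $\Pr[\tau'>t]>0$ we have
$$\Pr[X_t=x\mid\tau'>t]\le\Pr[X_t=x]/s\quad\text{for all }x. \tag{2}$$

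*Cost in (i).* Choose $\mathcal R=\{t:\gamma_t\ne m_t\}$ and condition on $\tau'>t$. If $t\notin\mathcal R$, the new scheme's current error run lies after its last reset. The reference made the same error throughout that run, so $c'_t\le c_t$. If $t\in\mathcal R$, then $c'_t\le\bar\rho$. By (1) and (2), the reference's conditional expected cost is at least
$$\underline\rho\Big(1-\frac1{2s}\Big)=\underline\rho\,\frac{\alpha-2}{2(\alpha-1)}=\frac{\bar\rho}{\beta}.$$

*Cost in (ii).* Let $a$ be the new estimate at age $t$, and let $Q$ be the law of $X_t$ given $\tau'>t$. Put $e'=\mathbb E_Qd(X_t,a)$ and $e=\mathbb E_Qd(X_t,\gamma_t)$. By (2), the unconditioned law is $sQ+(1-s)Q'$ for some law $Q'$. Since $a$ is optimal for this mixture, the triangle inequality gives
$$s(e'-e)\le(1-s)\,d(a,\gamma_t)\le(1-s)(e'+e).$$
Hence $e'\le e/(2s-1)=\beta e$.

In both cases delivery slots cost nothing. Summing over the possible starts of the cycle containing slot $N$ gives $\mathbb Ec'_N\le\beta\,\mathbb Ec_N$.

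*Removing the extra information.* Both ends maintain a common substitute for $\mathcal H$. When a cycle ends at age $t$ with packet $x$, they use fresh shared randomness to draw a source path for that cycle. The path is drawn from its conditional law given the current substitute history, $\tau'=t$ and $X_t=x$. It determines the reference's actions and channel outputs in the cycle, and they append all of these to the substitute.

By induction, the substitute histories have the same law as the true histories above. Given a substitute history, the real source restarts from the delivered state. A cycle's cost depends only on that cycle, so all the expectations above are unchanged. ∎

### B. Sharpness

Neither the factor two nor the resets can be dispensed with.

**Theorem 2.** The following hold with $p_s=1$ and $\kappa=1$.

i. For every $\alpha\in[1,2)$, there are a periodic source with $\rho_{i,j}\equiv1$ and a budget $F_0>0$ such that $\mathcal J^*(F_0)=0<\mathcal J_{\rm reset}(\alpha F_0)$.

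ii. For all $\alpha,\beta\ge1$, there are a symmetric three-state source with $\rho_{i,j}(\delta)=\delta$ and a budget $F_0>0$ such that $\mathcal J_{\rm map}(\alpha F_0)>\beta\mathcal J^*(F_0)$.

*Proof.* See Appendix A. ∎

The optimal receiver in part (i) never errs, so it is the exact MAP receiver for its sensor. Replacing the exact posterior by the open-loop one can therefore nearly double the number of transmissions.

### C. A Receiver Without Age

The *twin receiver* draws $\tilde X_t$ from $M_{\hat X_{t-1},\cdot}$ by inverting one fresh shared uniform variable per slot. It outputs $X_t$ on a delivery and $\tilde X_t$ otherwise. It does not depend on the age, the distortion, the channel or the budget.

**Theorem 3.** Let $\rho_{i,j}(\delta)=d(i,j)$ for a metric $d$. For every scheme, there is a sensor for the twin receiver with
$$\mathbb EU'_t\le2\,\mathbb EU_t,\qquad \mathbb Ec'_t\le2\,\mathbb Ec_t\qquad\text{for all }t.$$
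Neither constant can be lowered for this receiver. Moreover, for every $\lambda\ge0$, a stationary rule that depends only on $(X_t,\tilde X_t)$ achieves at most twice the joint infimum of $\mathcal J+\lambda F$.

*Proof.* The sensor runs the reference in the background and applies Lemma 1 at each of its own deliveries. Until its next delivery, at age $\tau'$, it takes the action
$$U'_t=\max\{f_t(X_{1:t}),f_t(\tilde X_{1:t})\}.$$
It transmits whenever the reference does, so it has all the feedback that the reference needs.

Continue the twin beyond $\tau'$ as if nothing had been delivered. Given $\mathcal H$, the source and the twin are independent copies, and exchanging them leaves $\tau'$ unchanged. Therefore
$$\mathbb E[\mathbf 1_{\tau'\ge t}U'_t]\le2\,\mathbb E[\mathbf 1_{\tau'\ge t}f_t(X_{1:t})].$$
The same symmetry and the triangle inequality give
$$\mathbb E[\mathbf 1_{\tau'>t}\,d(X_t,\tilde X_t)]\le2\,\mathbb E[\mathbf 1_{\tau'>t}\,d(X_t,\gamma_t)].$$
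Since $\tau'\le\tau$, the right sides involve the reference's actual actions and costs. Summing over cycles proves both bounds.

This sensor is a history-dependent policy in a Markov decision process with the $n^2$ states $(X_t,\tilde X_t)$. A finite Markov decision process has an average-cost optimal stationary deterministic policy [14, Ch. 9], which proves the last claim.

For sharpness, take $p_s=1$, Hamming distortion, and an i.i.d. source with $\Pr[X_t=1]=1-q$. The pairs $(F,\mathcal J)=(q,0)$ and $(0,q)$ are achievable. The twin receiver always has $F+\mathcal J\ge\Pr[X_t\ne\tilde X_t]\ge2q(1-q)$. Let $q\to0$. ∎

## V. Structure-Aware Algorithm

The resets in Theorem 1 are read off the reference, so that theorem does not tell us how to find them. We now construct a scheme directly from the model and a target frequency and cost.

**Assumption 1.** The following quantity is finite:
$$\Gamma=\sup_{i\ne j,\ \delta\ge1}\ \sum_{k\ge0}(p_fM_{i,i})^k\,\frac{\rho_{i,j}(\delta+k)}{\rho_{i,j}(\delta)} .$$

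The growth condition of [1] is $\lim_{\delta\to\infty}\rho_{i,j}(\delta+1)/\rho_{i,j}(\delta)<1/(p_fM_{i,i})$. It implies Assumption 1 by comparison with a geometric series. On a reliable channel, $\Gamma=1$ for all penalties. The main numerical example of [1] has $\kappa\approx5.4$ and $\Gamma<1.62$.

### A. Balancing Resets and Transmissions

Fix a level $B>0$ and a starting state $z$, and write $m_t=m(z,t)$. The sensor stays quiet until it is *triggered*. It then transmits in every slot until a delivery occurs. Let $\sigma$ be the trigger age.

Let $\delta_t$ count the consecutive ages, ending at $t$, over which $(X_j,m_j)$ is constant. Only positive ages after the last reset before $t$ are counted. Define the capped cost
$$\tilde c_t=\min\{\rho_{X_t,m_t}(\delta_t),B\},$$
with $\tilde c_t=0$ if $X_t=m_t$.

> **Algorithm 1: Balance$(z,B)$.** Set $b=0$ and $\mathcal R=\emptyset$. For $t=1,2,\dots$:
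>
> 1. Compute $a_t=\mathbb E[\mathbf 1_{\sigma\ge t}\,\tilde c_t]$.
> 2. If $b+a_t<\bar\rho$, set $\phi_t=1$ and $b\leftarrow b+a_t$.
> 3. Otherwise, add $t$ to $\mathcal R$, set $\phi_t=(\bar\rho-b)/a_t$, and set $b\leftarrow0$.
> 4. An untriggered sensor triggers at age $t$ with probability $\phi_t\tilde c_t/B$, using a fresh coin.

Step 1 depends only on earlier decisions, so the recursion involves no fixed point. It propagates the array $\Pr[\sigma\ge t,X_t=x,\delta_t=\delta]$. Computing $L$ ages for all $z$ takes $O(n^3L+n^2L^2)$ arithmetic operations.

### B. Ignoring and Decoding Silence

Given targets $F_0,J_0>0$ and $\epsilon\in(0,1]$, set $r_0=p_sF_0$ and
$$B=\frac{144\,\kappa J_0}{\epsilon^2r_0},\qquad T=\Big\lceil\max\Big\{\frac8{\epsilon r_0},\frac{\underline\rho}{J_0}\Big\}\Big\rceil,\qquad \ell=\Big\lceil\frac{8J_0}{\epsilon\underline\rho\,r_0}\Big\rceil .$$
After each delivery of a state $z$, both ends restart the table Balance$(z,B)$. There are two modes.

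- **Open-loop mode.** The table is used at ages below $T$. The sensor is triggered at age $T$ at the latest, and all ages from $T$ on are resets. The receiver is a deterministic function of $(Z_t,\Theta_t)$.

- **Checkpoint mode.** Every $\ell$-th slot is a checkpoint, with a shared uniformly random phase. The table is used between checkpoints. At a checkpoint of age $t$, an untriggered sensor triggers exactly when $X_t\ne m_t$. If no packet arrives, the receiver behaves as though $m_t$ had been delivered. An untriggered sensor likewise restarts from $m_t$.

**Theorem 4.** Let Assumption 1 hold, and suppose that some scheme has frequency at most $F_0$ and cost at most $J_0$. Then:

i. The open-loop mode has frequency at most $(2+\epsilon)F_0$.

ii. The checkpoint mode has frequency at most $(1+\epsilon)F_0$.

iii. Both modes have cost at most
$$\kappa\,\Gamma\Big(\frac{864}{\epsilon^2}+\frac4{p_s}\Big)J_0 .$$

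The tables take $O(n^3L+n^2L^2)$ arithmetic operations, with $L=T$ and $L=\ell$, respectively.

*Proof.* See Appendix B. ∎

The numerical constants have not been optimized. The guarantee is for the untruncated penalties, and it depends on the source only through $\Gamma$. The theorem also provides a converse: if either mode exceeds its frequency bound, then no sensor–receiver pair achieves $(F_0,J_0)$.

### C. Necessity of a Condition on the Penalties

**Theorem 5.** Fix $\alpha,\beta\ge1$. When $\kappa$ is unrestricted, it is NP-hard to distinguish $\mathcal J^*(F_0)\le J_0$ from $\mathcal J^*(\alpha F_0)>\beta J_0$. This holds for periodic sources with $p_s=1$, penalties independent of $\delta$, and $\kappa$ and $1/F_0$ polynomial in $n$.

*Proof.* See Appendix C. ∎

## VI. Conclusion

For at least three states and comparable first-slot penalties, the architecture of [1] is constant-factor optimal once resets are added and the budget is multiplied by more than two. The threshold two is exact. Under the growth condition, a forward recursion produces such a design, and decoding silence at checkpoints reduces the budget factor to $1+\epsilon$. We have not determined whether $\alpha=2$ itself suffices in Theorem 1, or whether an efficient construction can avoid the dependence on $\Gamma$.

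## Appendix A: Proof of Theorem 2

*Part (i).* Fix $q\in(0,1/2)$ and an integer $L$. The states are $1,2,3$ and the pairs $(k,b)$ with *position* $1\le k\le L$ and *level* $b\in\{0,1\}$. Start at state $1$, and identify state $3$ with $(0,0)$. The transitions are:

- $1\to2\to3$, and $(L,b)\to1$.
- For $k<L$, $(k,0)$ moves to $(k+1,1)$ with probability $q$, and to $(k+1,0)$ otherwise.
- For $k<L$, $(k,1)$ moves to $(k+1,1)$.

Each period lasts $L+3$ slots. Reporting only the jump to level $1$ allows error-free estimation. Thus $\mathcal J^*(F_0)=0$ for $F_0=1/(L+3)$.

Now consider any scheme with a reset receiver, and fix a period. Call a slot *charged* if it has a transmission or an error. Let $K$ be the position of the jump, with $K=L+1$ if there is none. Let $N_0$ count the charged positions in $[1,K)$, and let $h$ be the least integer with $(1-q)^h<1/2$.

Suppose that $ih<K$ and that positions $(i-1)h+1,\dots,ih$ have no transmission. The open-loop probability of level $0$ at position $ih$ is then at most $(1-q)^h$. So the open-loop MAP estimate is wrong there, as is every reset symbol. Each such block therefore has a charged slot, and
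$$\mathbb EN_0\ge\sum_{1\le i\le L/h}(1-q)^{ih}.$$

Let $A_k$ be the event that the receiver would output $(k,1)$ at position $k$ if no packet arrived. It is determined before the source makes that transition. The probability of an uncharged jump is thus at most
$$\sum_{k=1}^L\Pr[K=k,A_k]=\frac q{1-q}\sum_{k=1}^L\Pr[K>k,A_k]\le\frac q{1-q}\,\mathbb EN_0 .$$
Adding the jump slot to $N_0$ gives
$$(L+3)(F+\mathcal J)\ge\frac{1-2q}{1-q}\sum_{1\le i\le L/h}(1-q)^{ih}+1-(1-q)^L .$$
Let $L\to\infty$ and then $q\to0$. Since $(1-q)^h\to1/2$, the right side tends to $2$. Choose $q$ and $L$ so that it exceeds $\alpha$. Then $F\le\alpha F_0$ forces a positive lower bound on $\mathcal J$ that is independent of the scheme.

*Part (ii).* Fix an integer $k>44\beta$. The source leaves each of its three states with probability $1/k$ and moves uniformly to another state. Then $m(z,\theta)=z$ for all $\theta$. Put $F_0=1/(88\alpha k)$. Alternating between two estimates, without transmissions, shows that $\mathcal J^*(F_0)\le1$.

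Consider the open-loop MAP receiver with frequency at most $\alpha F_0$. Let $E_t$ be the event that $\hat X_{t-2k}\ne X_{t-k}=\dots=X_t$. It occurs if the source jumps exactly once in the first $k$ steps, avoids $\hat X_{t-2k}$ in that jump, and then stays put. Hence
$$\Pr[E_t]\ge(1-1/k)^{k-1}\cdot\tfrac12\cdot(1-1/k)^k\ge\frac1{8e}>\frac1{22}.$$
On $E_t$ we have $\Delta_t\ge k$, unless there was a transmission in the last $2k$ slots. The long-run average probability of such a transmission is at most $2k\alpha F_0=1/44$. Thus $\mathcal J\ge k/44>\beta$. ∎

## Appendix B: Proof of Theorem 4

A *segment* starts at each delivery. In checkpoint mode, one also starts at each checkpoint that the sensor passes untriggered. In both cases the estimate is correct at the start. The segment's *deadline* $\theta$ is $T$ in open-loop mode, and the distance to the next checkpoint in checkpoint mode.

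In this appendix, $\sigma$ refers only to triggers by the table, and $\sigma=\infty$ if there is none before $\theta$. Put $\bar\sigma=\min(\sigma,\theta)$.

Split the ages below $\theta$ into *blocks* by cutting after every reset. Algorithm 1 gives
$$B\Pr[\sigma=t]=\phi_ta_t,\qquad \sum_{t\in\text{block}}\phi_ta_t\le\bar\rho, \tag{B1}$$
with equality for every block that ends in a reset.

### 1) Comparison within a segment

Run a reference on the same source, independently of our coins and phase. It may use a different erasure channel. Apply Lemma 1 at the start $S$ of a segment, including the phase in $\mathcal H$. With $c_t$ denoting the reference's cost, define
$$u=\Pr[\tau\le\bar\sigma],\qquad v=\Pr[\sigma<\theta,\ \sigma<\tau],\qquad G=\mathbb E\sum_{t\le\bar\sigma}c_t .$$

**Lemma 2.** If $g=\frac12-u>0$, then $g\min\{v,g/2\}\le3\kappa G/B$.

*Proof.* If $\theta=1$, then $v=0$, so assume $\theta\ge2$. For $t<\theta$, put $v_t=\Pr[\sigma\le t,\sigma<\tau]$. Call an age $j$ a *disagreement* if $\gamma_j\ne m_j$, and let $D_t$ count the disagreements up to $t$. Since our coins are independent of the reference,
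$$Bv_t=\sum_{j\le t}\mathbb E[\mathbf 1_{\sigma\ge j,\ \tau>j}\,\phi_j\tilde c_j].$$

Split this sum into blocks, truncated at $t$. In a block without a disagreement, the reference outputs $m_j$ as long as $\tau>j$. When this output is wrong, its holding time is at least $\delta_j$, so $\tilde c_j\le c_j$. Such blocks contribute at most $G$ in total. Every other block contributes at most $\bar\rho$ by (B1). Hence
$$Bv_t\le G+\bar\rho D_t. \tag{B2}$$

Choose $t$ to be the first age with $v_t\ge g/2$, or $t=\theta-1$ if there is none. For $j\le t$,
$$\Pr[\sigma\ge j,\ \tau>j]\ge1-u-v_{j-1}\ge\tfrac12+\tfrac g2 .$$
By (1), each disagreement up to $t$ therefore contributes at least $\underline\rho\,g/2$ to $G$. So $D_t\le2G/(g\underline\rho)$. Substituting in (B2) gives $gBv_t\le(g+2\kappa)G\le3\kappa G$. Finally, $v_t\ge\min\{v,g/2\}$. ∎

To *average* a quantity, sum it over the segments that start before slot $N$, take expectations, divide by $N$, and take the upper limit. The intervals $(S,S+\bar\sigma]$ are disjoint and end by slot $N+L$. For the scheme assumed in the theorem, the averages of $u$, $G$ and $\mathbb E\bar\sigma$ are therefore at most $r_0$, $J_0$ and $1$.

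Let $r$ be the average of the probability that a segment has a trigger of any kind. Each delivery of our scheme requires a trigger, so our frequency is at most $r/p_s$.

### 2) Frequency in open-loop mode

Put $w=\Pr[\bar\sigma=T]\le\mathbb E\bar\sigma/T$. We claim that
$$\tfrac12\le u+w+\sqrt{6\kappa G/B}. \tag{B3}$$
This is immediate if $u\ge1/2$ or $w\ge1/2$. Otherwise $v\ge1-u-w>g>0$, and Lemma 2 gives $g^2\le6\kappa G/B$.

The square root is at most $\epsilon/12+18\kappa G/(\epsilon B)$. Every segment has exactly one trigger, so averaging gives
$$\Big(\frac12-\frac\epsilon{12}\Big)r\le r_0+\frac1T+\frac{18\kappa J_0}{\epsilon B}\le\Big(1+\frac\epsilon4\Big)r_0 .$$
Since $\epsilon\le1$, this implies $r\le(2+\epsilon)r_0$.

### 3) Frequency in checkpoint mode

Put $\eta=\epsilon/18$. By (B1),
$$v\le\Pr[\sigma<\theta]\le(\ell-1)\bar\rho/B\le\eta .$$
If $u\ge1/4$, then $v\le4\eta u$. If $u<1/4$, then $g>1/4$ and $v<g/2$, so Lemma 2 gives $v\le12\kappa G/B$. In both cases,
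$$v\le4\eta u+12\kappa G/B. \tag{B4}$$

The trigger probability is $y=\Pr[\sigma<\theta\text{ or }X_\theta\ne m_\theta]$. Put $e=\Pr[\bar\sigma=\theta,\ \tau>\theta,\ X_\theta\ne\gamma_\theta]$. By the definitions,
$$\Pr[\sigma<\theta\text{ or }X_\theta\ne\gamma_\theta]\le u+v+e .$$
If $m_\theta=\gamma_\theta$, this bounds $y$. Otherwise (1) gives $u+v+e\ge1/2$. The MAP property then gives
$$y\le\eta+\Pr[X_\theta\ne\gamma_\theta]\le(1+2\eta)(u+v+e).$$
In either case, (B4) yields
$$y\le(1+2\eta)\big[(1+4\eta)u+e+12\kappa G/B\big]. \tag{B5}$$

The term $e$ counts errors of the reference at distinct checkpoints. The phase is independent of the reference, and each error costs at least $\underline\rho$. So the average of $e$ is at most $J_0/(\underline\rho\ell)\le\epsilon r_0/8$. Averaging (B5) gives
$$r\le\Big(1+\frac\epsilon9\Big)\Big(1+\frac{2\epsilon}9+\frac\epsilon8+\frac{\epsilon^2}{12}\Big)r_0\le(1+\epsilon)r_0 .$$

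### 4) Cost

Call a slot *quiet* if our sensor does not transmit, and *waiting* if its packet is erased. All other slots are deliveries and cost zero. Quiet checkpoints also cost zero.

Consider a quiet age $t<\theta$ outside $\mathcal R$. Its cost is below $B$, since otherwise the sensor would have triggered with certainty. The cost therefore equals $\tilde c_t$, and its expected contribution is at most $a_t=\phi_ta_t$. A reset costs at most $\bar\rho$, which is the sum of $\phi_ja_j$ over its block. By (B1), the expected cost of a segment's quiet slots is at most $2B\Pr[\sigma<\theta]$.

Every error run consists of quiet slots followed by waiting slots, and either part may be empty. From an error $(i,j)$, the run continues through $k$ further waiting slots with probability at most $(p_fM_{i,i})^k$. So a slot and its waiting continuation together cost, in expectation, at most $\Gamma$ times the cost of that slot.

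Apply this bound to every quiet slot and to every waiting slot that starts a run. The latter cost at most $\bar\rho$ each, and waiting slots have frequency at most $p_fr/p_s$. Our average cost therefore satisfies
$$\mathcal J\le2\Gamma Br+\Gamma\bar\rho\,p_fr/p_s. \tag{B6}$$
Since $r\le3r_0$, the first term is at most $864\kappa\Gamma J_0/\epsilon^2$.

For the second term, put $\nu=\sum_x\mu(x)(1-\max_yM_{x,y})$. When $H_t=0$, any receiver's estimate is determined by the past and the seed. Every scheme thus has a long-run error frequency of at least $p_f\nu$, so
$$J_0\ge\underline\rho\,p_f\nu .$$

Now use a second reference, on a reliable channel. Its receiver predicts the most likely successor of the previous state, and its sensor transmits exactly when that prediction fails (cf. [9]). This reference never errs and has delivery rate $\nu$. Averaging (B3) with $G=0$ gives $r\le2\nu+2/T$ in open-loop mode. Averaging (B5) with $G=e=0$ gives $r\le2\nu$ in checkpoint mode.

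Since $T\ge\underline\rho/J_0$, both modes satisfy $\underline\rho\,p_fr\le4J_0$. The second term of (B6) is therefore at most $4\kappa\Gamma J_0/p_s$. ∎

## Appendix C: Proof of Theorem 5

Let $S_1,\dots,S_E\subseteq\{1,\dots,V\}$ be sets of size at least two. For every constant $C$, it is NP-hard to distinguish whether their smallest hitting set has size at most $k$ or more than $Ck$ [15]. Take $C=\alpha+1$.

From a root state, the source chooses $i\in\{1,\dots,V\}$ uniformly. It then visits $(1,i),\dots,(E,i)$ and returns to the root.

Assign to each estimate $(e,j)$ a *marked* element of $S_e\setminus\{j\}$. This is the cyclic successor of $j$ in $S_e$ if $j\in S_e$, and $\min S_e$ otherwise. Every element of $S_e$ is marked by some estimate.

Estimating $(e,i)$ by $(e,j)$, with $i\ne j$, costs $1$ unless $i$ is the marked element. All other errors cost $W=\lceil\beta\rceil V(E+1)$. Put $F_0=k/(V(E+1))$ and $J_0=1$.

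Suppose there is a hitting set of size at most $k$. The sensor reports $(1,i)$ exactly when $i$ belongs to this set, and the receiver is then correct for the rest of the period. Without a report, the receiver chooses at each position an estimate whose marked element lies in the hitting set. No slot costs more than $1$, so $\mathcal J^*(F_0)\le1$.

Suppose instead that the smallest hitting set has size $k^*>(\alpha+1)k$. Take any scheme and apply Lemma 1 at a visit to the root. For each $e$, some $i\in S_e$ incurs cost $W$ under the estimate $\gamma_e$. These elements form a hitting set. If the source chooses one of them, the period contains a transmission or a cost of $W$. Hence
$$F+\frac{\mathcal J}W\ge\frac{k^*}{V(E+1)} .$$
It follows that $\mathcal J^*(\alpha F_0)\ge\beta(k^*-\alpha k)>\beta$. ∎
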